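# THE PRICE OF VOTING ON REPEATED SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recognition system that measures its input several times can average the measurements and classify once, or classify each measurement and take a vote. We determine the worst-case rate of exchange between these designs under Gaussian noise. Suppose that objects take at most $n$ hidden values in $\mathbb R^d$, and that $m$ averaged samples suffice to classify them, where $2\le m\le n$. The number of votes needed with the best classifier is then

$$\exp\Big(\Theta\big(m\,\min\{d,\ \log n/\log m\}\big)\Big).$$

In high dimension this is $n^{\Theta(m/\log m)}$. We also settle the range $m>n$ and the case of arbitrary hidden distributions. Below the bound there are problems on which averaging is 99.9% accurate while every vote is at most 52% accurate.

## INTRODUCTION

The Bayes risk limits the accuracy of a decision made from one measurement. Zhou and Lopresti [15] showed that it can be beaten by measuring the same object repeatedly and voting on the outputs of a single classifier. Their analysis treats one feature, one decision threshold, and infinitely many votes. They close by pointing out that the measurements could instead be averaged before classification, and they leave open the tradeoff between the two methods.

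Under Gaussian noise the average is a sufficient statistic, so no use of $m$ samples is better than the best classifier of their average. The question is whether a vote can always catch up, and how many samples it needs.

When each class has a single hidden value, voting is cheap. For two simple hypotheses, reducing each sample to one bit costs at most a logarithmic factor [9]; see also [12]. For many alternatives with one signal distribution each, polynomially many voters suffice [2]. In the model of [15], however, a class contains many objects, and one classifier must favor the correct label on all of them at once. Work such as [6] describes how the votes of a given classifier behave on such a population. To our knowledge, the number of votes needed by the best classifier has not been determined.

In this paper we determine it, up to an absolute constant in the exponent. For $m\ge2$, $d\ge1$ and $2\le n\le\infty$, put

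$$L=L(n,m,d)=\begin{cases} m\min\Big\{d,\ \dfrac{\log n}{\log m}\Big\}, & m\le n,\\[2mm] n\log(em/n), & m>n.\end{cases}$$

We prove that $e^{O(L)}$ votes always suffice (Theorems 2 and 3), and that $e^{\Omega(L)}$ can be necessary (Theorem 4).

The main difficulty is the upper bound in high dimension. It amounts to showing that two Gaussian mixtures, one from each class, cannot be too close. Very close mixtures are known from work on mixture learning [1, 10, 11], and our lower bound uses dimension counting in the same spirit. In the other direction, Fourier estimates such as those of [10] have exponents that grow with $d$, which may be as large as $n$. We remove this dependence and obtain the correct factor $1/\log m$.

## PRELIMINARIES

An object has a *hidden value* $x\in\mathbb R^d$. A *sample* of it is $x+Z$, where $Z$ is a standard Gaussian vector, drawn afresh each time. Any common nonsingular noise covariance reduces to this case. We write $\phi_s$ for the density of $\mathcal N(0,sI)$.

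A *classifier* maps one sample to a class label, possibly at random. A *vote* applies it to $V$ samples of the same object and returns the most frequent label. For two classes $A$ and $B$, a *quota vote* returns $A$ when at least $Q$ of the outputs are $A$.

A labeled set of hidden values is *$m$-separable* if some rule using $m$ samples errs with probability at most $1/3$ at each of its points. Give class $A$ the sign $+$ and class $B$ the sign $-$. By sufficiency, two classes are $m$-separable exactly when some $g:\mathbb R^d\to[-1,1]$ satisfies

$$\pm\,\mathbb E\,g(x+Z/\sqrt m)\ge 1/3\qquad(x\in A\cup B).\tag{1}$$

Since noise can be added, such a $g$ then also exists for every real $m'\ge m$.

Let $A\cup B=\{x_1,x_2,\dots\}$ be finite. A prior $\lambda$ on these points defines the signed measure $c=\sum_i c_i\delta_{x_i}$ with $c_i=\pm\lambda_i$. Put

$$\alpha(c)=\|c*\phi_1\|_1,\qquad \Gamma=\min_\lambda\alpha(c).$$

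The single-sample Bayes risk under $\lambda$ is $(1-\alpha(c))/2$. We call $\Gamma$ the *margin*.

The symbols $C,C_0,C_1,\dots$ and $c_0$ denote positive absolute constants, and $C$ may change between occurrences. For symmetric matrices, $\preceq$ is the semidefinite order and $\circ$ is the entrywise product. Entrywise multiplication by a positive semidefinite matrix preserves $\preceq$.

## AN APPROACH FOR MATCHING THE AVERAGE

The classifier that we vote on is the Bayes classifier for the least favorable prior. This is the classical duality for composite hypotheses [5].

**Lemma 1** *Suppose $\Gamma>0$, and let $c^*$ attain the minimum. Then $h=\operatorname{sign}(c^**\phi_1)$ satisfies $\pm\,\mathbb E\,h(x+Z)\ge\Gamma$ for all $x\in A\cup B$.*

**Proof:** The function $c^**\phi_1$ is analytic and not identically zero, so it is nonzero almost everywhere. The derivative of $\alpha$ at $c^*$ in the direction $\pm\delta_x-c^*$ is therefore $\pm\mathbb E\,h(x+Z)-\Gamma$. It is nonnegative by minimality. □

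About $\Gamma^{-2}$ votes thus suffice, and the task is to bound $\Gamma$ from below. We first show that if $\alpha(c)$ is very small, then $c$ nearly annihilates every narrow Gaussian bump. We then use this cancellation, at a suitably chosen scale, to construct a second prior under which even $m$ samples fail.

## ANALYSIS I – WHAT ONE SAMPLE REVEALS

We begin with two known facts, from [13] and [14], and include their short proofs.

**Lemma 2** *For positive integers $k,M$, there is a polynomial $p$ of degree at most $k$, with absolute coefficient sum at most $3^k$, such that $|p(z)-z^M|\le2e^{-k^2/(2M)}$ on $[-1,1]$. For real $M\ge k/2$, the same holds for $e^{-M(1-z)}$ with error $2e^{-k^2/(4M)}$.*

**Proof:** Let $T_j$ be the Chebyshev polynomials. Substituting $z=\cos\theta$ shows that each function equals $\mathbb E\,T_{|S|}(z)$. Here $S$ is a sum of $M$ random signs in the first case, and of a Poisson($M$) number of signs in the second. Discard the terms with $|S|>k$ and apply Chernoff's bound. The absolute coefficient sum of $T_j$ is at most $3^j$. □

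**Lemma 3** *For at most $n$ points $x_i$, let $G_s=(e^{-s|x_i-x_j|^2})_{ij}$. Then $G_s\preceq nG_t$ whenever $0\le s\le t$.*

**Proof:** Write $G_{(t-s)/2}$ as the Gram matrix of unit vectors $e_i\in\mathbb R^n$. For a real vector $v$,

$$\Big(\sum v_i\Big)^2=\Big(\operatorname{tr}\sum v_ie_ie_i^{\mathsf T}\Big)^2\le n\Big\|\sum v_ie_ie_i^{\mathsf T}\Big\|_F^2=n\,v^{\mathsf T}G_{t-s}v .$$

Thus $G_0\preceq nG_{t-s}$. Multiply entrywise by $G_s$. □

The next estimate does not involve the dimension or the positions of the points.

**Lemma 4** *Let $c=\sum c_i\delta_{x_i}$ have at most $n$ atoms, with $n\ge2$ and $\sum|c_i|\le1$. Let $s\ge1$ and $\ell\ge\log n$. If $\alpha(c)\le e^{-C_0s\ell}$, then for every $y$,*

$$\Big|\sum_i c_i\,e^{-s|x_i-y|^2}\Big|\le e^{-\ell}.$$

**Proof:** Translate so that $y=0$. Put $k=\lceil4608s\ell\rceil$ and $R^2=32k$, so that $n\le e^k$. Choose $C_0$ so that the hypothesis gives $\alpha(c)\le e^{-32k}$.

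*Step 1 – A window.* As in [7], we suppress distant points with a noisy test. Let $\|y\|_*=\max|\langle x_i,y\rangle|/|x_i|$, taken over the nonzero $x_i$. Put

$$w_i=\Pr(\|x_i+\sqrt2Z\|_*\le R),\qquad r_i=\max\{|x_i|-R,0\}.$$

Gaussian tail bounds give $w_i\le e^{-r_i^2/4}$. They also give $1-w_i\le2ne^{-R^2/16}$ when $|x_i|\le R/2$. Hence, for every $i$,

$$(1-w_i)\,e^{-s|x_i|^2}\le2e^{-k}.\tag{2}$$

*Step 2 – Windowed moments.* Call $g(x)=\prod_{l=1}^j\langle v_l,x/(3R)\rangle$ a *monomial* if $0\le j\le2k$ and all $|v_l|\le1$. Given a sample $Y=x_i+Z$ and independent standard Gaussians $Z',Z''$, form

$$H=\mathbf 1\{\|Y+Z'\|_*\le R\}\;g(Y-Z'+\mathrm i\sqrt2Z'').$$

The two factors are independent. The complex noise in the second is invariant under multiplication by $e^{\mathrm i\theta}$, so $\mathbb EH=w_ig(x_i)$. Its inner product with $v_l$ has $L^{2j}$ norm at most $2\sqrt j\le R/2$. By Hölder's inequality,

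$$\mathbb E|H|^2\le e^{-r_i^2/4}\Big(\frac{r_i+3R/2}{3R}\Big)^{2j}.$$

This is at most $1$ if $r_i\le R$. If $r_i>R$, it is at most $\exp(-r_i^2/4+r_iR/24)\le e^{-r_i^2/5}$.

Integrate $\mathbb E[H\mid Y=y]$ against $c*\phi_1$, and use Cauchy–Schwarz with $|c*\phi_1|\le|c|*\phi_1$. This gives

$$\Big|\sum_ic_iw_ig(x_i)\Big|\le\sqrt{\alpha(c)}\le e^{-16k}.\tag{3}$$

Call $x_i$ *near* if $|x_i|\le3R$, and *far* otherwise. At a far point $r_i>2R$, and the same calculation gives

$$w_i|g(x_i)|\le e^{-r_i^2/5}\le e^{-16k}.\tag{4}$$

*Step 3 – Radial functions.* Put $u_i=x_i/(3R)$ and $\theta=e^{-3k}$. For $1\le j\le k$, let $P_j=(\langle u_a,u_b\rangle^j)_{ab}$, indexed by the near points. Define $f_0=1$ and

$$f_j(x)=\sum_{a,b}\big[(P_j+\theta I)^{-1}\big]_{ab}\,\Big\langle u_a,\frac{x}{3R}\Big\rangle^j\Big\langle u_b,\frac{x}{3R}\Big\rangle^j .$$

This is a combination of monomials with absolute coefficient sum at most $n^2/\theta\le e^{5k}$. Since

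$$0\preceq P_j-P_j(P_j+\theta I)^{-1}P_j\preceq\theta I,$$

we have $\big|f_j(x_a)-|u_a|^{2j}\big|\le\theta$ at every near point.

Apply Lemma 2 with $M=9R^2s=288ks$ and $z=1-v$. It gives a polynomial $\sum_{j\le k}p_jv^j$ within $2e^{-4\ell}$ of $e^{-Mv}$ on $[0,1]$, with $\sum|p_j|\le6^k\le e^{2k}$.

Let $F=\sum p_jf_j$. Its monomial coefficients have absolute sum at most $e^{7k}$, so (3) gives $|\sum c_iw_iF(x_i)|\le e^{-9k}$. The quantity $w_i|F(x_i)-e^{-s|x_i|^2}|$ is at most $2e^{-4\ell}+e^{-k}$ at near points. By (4), it is at most $2e^{-9k}$ at far points. Adding (2), we obtain

$$\Big|\sum c_ie^{-s|x_i|^2}\Big|\le2e^{-4\ell}+4e^{-k}\le6e^{-4\ell}\le e^{-\ell}.\qquad\square$$

## ANALYSIS II – THE MARGIN

**Theorem 1** *If finite classes $A,B\subset\mathbb R^d$ are $m$-separable and have at most $n$ points in all, then $\Gamma\ge e^{-CL(n,m,d)}$.*

**Proof:** Fix a prior $\lambda$ and its signed measure $c$. We bound $\alpha(c)$ in three cases, one for each expression in $L$.

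**Case 1 – The exponent $m\log n/\log m$, for $m\le n<\infty$.**

Put $D=\log n/\log m\ge1$ and $\Lambda=10^5mD$. Suppose, for a contradiction, that $\alpha(c)\le e^{-40C_0\Lambda}$. Translate so that a point of prior weight at least $1/n$ lies at the origin.

Let $r=\lceil\log_{64}\sqrt m\rceil$, and consider the scales $t=1,64,\dots,64^r$. At scale $t$, put $\ell=\Lambda/t$. Since $t\le64\sqrt m$ and $\sqrt m\ge\log m$, we have $\ell\ge1500\log n\ge1000$. Define

$$S_t=\operatorname{diag}\big(\sqrt{\lambda_i}\,e^{-t|x_i|^2}\big),\qquad K_t=S_tG_tS_t,\qquad K'_t=S_tG_{t/2}S_t .$$

With $f(z)=z/(1+z)$, define

$$U_t=f(e^{\ell}K'_t),\qquad W_t=f(e^{5\ell}K_t).$$

Both matrices lie between $0$ and $I$. Their traces are smoothed counts of the eigenvalues of $K'_t$ above $e^{-\ell}$ and of $K_t$ above $e^{-5\ell}$. The point at the origin gives $e^\ell K'_t$ a diagonal entry of at least $1$. Hence $1/2\le\operatorname{tr}U_t\le n$.

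*Step 1 – Choosing a scale.* We find a scale at which the two counts are comparable. The pigeonhole principle is used in a similar way in [3].

We claim that, for $t\ge64$,

$$\operatorname{tr}W_t\le\operatorname{tr}U_{t/64}+1\le3\operatorname{tr}U_{t/64}.\tag{5}$$

Expand $K_t$ as a sum of positive semidefinite matrices:

$$(K_t)_{ij}=\sqrt{\lambda_i\lambda_j}\,e^{-2t(|x_i|^2+|x_j|^2)}\sum_{l\ge0}\frac{(2t\langle x_i,x_j\rangle)^l}{l!}.$$

Let $b=\lceil8\ell\rceil$. The terms with $l>b$ have total trace at most $2^{-b}\le e^{-5\ell}$, because $\sum_{l>b}z^l/l!\le2^{-b}e^{2z}$ for $z\ge0$.

The matrix $K'_{t/64}$ has the same expansion, with $3t/128$ in place of $2t$ in the exponential and $t/64$ in place of $2t$ in the series. The terms of $K_t$ with $l\le b$ are therefore bounded by $128^bPK'_{t/64}P$, for a diagonal matrix $0\preceq P\preceq I$. Also $128^be^{5\ell}\le e^{64\ell}$.

By the min–max principle, $\operatorname{tr}f(\cdot)$ is monotone and does not increase under conjugation by $P$. Adding a positive semidefinite matrix increases it by at most the trace of that matrix. This proves (5).

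The $r$ ratios $\operatorname{tr}U_{t/64}/\operatorname{tr}U_t$ have product at most $2n$. One of them is at most $(2n)^{1/r}\le e^{17D}$. Fix that scale and drop the subscripts. Then

$$\operatorname{tr}W\le e^{20D}\operatorname{tr}U.\tag{6}$$

*Step 2 – A matrix joining the classes.* Let $J$ be the diagonal matrix of class signs, and put

$$Y=W-JWJ.$$

Then $Y_{ij}=0$ whenever $x_i$ and $x_j$ belong to the same class. Moreover $-I\preceq Y\preceq I$ and $\|Y\|_F\le2\sqrt{\operatorname{tr}W}$.

Put $k=\lceil\ell\rceil$, $\delta=t/(2k)$ and $M=\lceil mk/(4t)\rceil$. As $mk/(4t)\ge1$, we have $M\le mk/(2t)$. Lemma 2 gives a polynomial $p(z)=\sum_{j\le k}p_jz^j$ that approximates $z^M$ with error

$$\eta\le2e^{-kt/m}\le2e^{-10^5D}.$$

Define

$$T=\sum_{j\le k}p_j\,U\circ G_{j\delta},\qquad\text{so that}\qquad T_{ab}=U_{ab}\,p\big(e^{-\delta|x_a-x_b|^2}\big).$$

We estimate $\operatorname{tr}(TY)$ in two ways.

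*Step 3 – Cancellation makes the trace large.* Since $U\preceq e^\ell K'$ and $j\delta\le t/2$, Lemma 3 gives

$$0\preceq U\circ G_{j\delta}\preceq e^\ell SG_{t/2+j\delta}S\preceq ne^\ell K.$$

Hence $\pm T\preceq3^kne^\ell K\preceq e^{3\ell}K$. As $K(I-W)=e^{-5\ell}W$, it follows that

$$|\operatorname{tr}(T(I-W))|\le ne^{-2\ell}.$$

Next, Lemma 4 with parameters $4t$ and $10\ell$ gives

$$\operatorname{tr}(KJKJ)=\sum_jc_je^{-3t|x_j|^2}\sum_ic_ie^{-4t|x_i-x_j/2|^2}\le e^{-10\ell}.$$

Since $0\preceq W\preceq e^{5\ell}K$, we get $|\operatorname{tr}(TJWJ)|\le e^{-2\ell}$. Finally, $\operatorname{tr}T=p(1)\operatorname{tr}U$ and $Y=I-(I-W)-JWJ$. Therefore

$$\operatorname{tr}(TY)\ge(1-\eta)\operatorname{tr}U-(n+1)e^{-2\ell}\ge0.99\operatorname{tr}U.\tag{7}$$

*Step 4 – Separability makes the trace small.* By Cauchy–Schwarz and (6),

$$\big|\operatorname{tr}(TY)-\operatorname{tr}((U\circ G_{M\delta})Y)\big|\le\eta\|U\|_F\|Y\|_F\le2\eta e^{10D}\operatorname{tr}U\le0.01\operatorname{tr}U.\tag{8}$$

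Put $m'=8M\delta\ge m$ and $\psi_i(y)=\phi_{1/m'}(y-x_i)^{1/2}$. Then $(G_{M\delta})_{ij}=\int\psi_i\psi_j$. Thus $U\circ G_{M\delta}=\int U^y\,dy$, where $U^y=(\psi_i(y)U_{ij}\psi_j(y))_{ij}$ is positive semidefinite. Let

$$a(y)=\sum_{x_i\in A}U_{ii}\psi_i(y)^2,\qquad b(y)=\sum_{x_i\in B}U_{ii}\psi_i(y)^2.$$

The diagonal of $U$, once normalized, is the second prior promised above. We have $\int(a+b)=\operatorname{tr}U$. By (1), applied with $m'$, we also have $\int|a-b|\ge\frac13\operatorname{tr}U$.

Every vector $v=(v_A,v_B)$ satisfies $v^{\mathsf T}Yv\le2|v_A||v_B|$. Writing $U^y$ as a sum of matrices $vv^{\mathsf T}$ gives $\operatorname{tr}(U^yY)\le2\sqrt{a(y)b(y)}$. Since $4ab=(a+b-|a-b|)(a+b+|a-b|)$, Cauchy–Schwarz yields

$$\operatorname{tr}((U\circ G_{M\delta})Y)\le\int2\sqrt{ab}\le\sqrt{1-\tfrac19}\,\operatorname{tr}U<0.95\operatorname{tr}U.$$

This contradicts (7) and (8). Hence $\alpha(c)\ge e^{-CmD}$.

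**Case 2 – The exponent $md$.**

For complex $s$ with positive real part, $\|\phi_s\|_1=(|s|/\operatorname{Re}s)^{d/2}$. With $g$ as in (1), define

$$F(\theta)=(2ms)^{-d/2}\int g\cdot(c*\phi_s),\qquad s=\frac1{2m}+\sin\theta .$$

On the strip $0\le\operatorname{Re}\theta\le\pi/2$ we have $\operatorname{Re}s\ge1/(2m)$, so $F$ is analytic and $|F|\le1$. On the right edge $s$ is real and exceeds $1$, so $|F|\le\alpha(c)$. At $\theta=\arcsin(1/(2m))$, inequality (1) gives $F\ge2^{-d/2}/3$.

Hadamard's three-lines theorem now gives $2^{-d/2}/3\le\alpha(c)^{1/(\pi m)}$. Hence $\alpha(c)\ge e^{-5md}$.

**Case 3 – The exponent $n\log(em/n)$, for $m>n$.**

By restricting to the span of the points, we may assume $d\le n$. Let $c'$ be $c$ dilated by the factor $\sqrt{m/n}$. The dilated classes are $n$-separable, so Case 1 gives $\|c'*\phi_1\|_1\ge e^{-C_1n}$.

For large $C$, at least half of this norm lies within distance $C\sqrt n$ of the atoms. That region has volume $e^{O(n)}$, so $\|c'*\phi_1\|_2\ge e^{-O(n)}$. By Plancherel's theorem,

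$$\int|\widehat{c'}(\xi)|^2e^{-|\xi|^2}d\xi\ge e^{-O(n)}.$$

As $|\widehat{c'}|\le1$, at least half of this integral comes from $|\xi|\le C_2\sqrt n$. Undoing the dilation, we find $\xi_0$ with $|\xi_0|\le C_2\sqrt m$ and $|\hat c(\xi_0)|\ge e^{-O(n)}$.

Turán's lemma [8] states that a sum $p$ of at most $n$ exponentials with real frequencies satisfies $\sup_I|p|\le(C|I|/|I'|)^{n-1}\sup_{I'}|p|$ for intervals $I'\subset I$. Apply it to $\tau\mapsto\hat c(\tau\xi_0)$, with $I=[0,1]$ and $I'=[0,\sqrt{n/m}]$. We obtain $\xi_1$ with $|\xi_1|\le C_2\sqrt n$ and $|\hat c(\xi_1)|\ge e^{-Cn\log(em/n)}$. The result follows from $\alpha(c)\ge|\hat c(\xi_1)|e^{-|\xi_1|^2/2}$. □

## BOUNDS ON THE NUMBER OF VOTES

We first give two upper bounds, one for each individual object and one for the overall risk.

**Theorem 2** *Let an $m$-separable set of at most $n\le\infty$ points in $\mathbb R^d$ have $q$ classes. There is a classifier whose vote on $V$ samples errs, at every point, with probability at most $q\exp(-Ve^{-CL}/q^2)$.*

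**Proof:** Let $\gamma=e^{-CL}$ be the bound of Theorem 1. For each class $j$, there is a function $h_j$ with values in $[-1,1]$ whose expectation is at least $\gamma$ on class $j$ and at most $-\gamma$ on the other classes. For finite sets this is Lemma 1. For infinite sets it follows from the finite case by weak-* compactness of the unit ball of $L^\infty$.

Let $\bar h$ be the mean of the $h_j$. On a sample $y$, output $j$ with probability

$$\frac1q+\frac{h_j(y)-\bar h(y)}{2q}.$$

The correct label is more likely than each other label by at least $\gamma/q$. Hoeffding's inequality and a union bound finish the proof. □

Let $R_m$ denote the Bayes risk when $m$ samples of each object are available.

**Theorem 3** *Consider two classes with arbitrary priors and arbitrary, possibly overlapping, hidden distributions on $\mathbb R^d$, taking at most $n\le\infty$ values in all. For $0<\beta<1$, some classifier has a majority vote on at most $\exp(C\beta^{-2}L)$ samples with error at most $R_m+\beta$.*

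**Proof:** Let $g(x)$ be the probability that the $m$-sample Bayes rule answers $A$ at the hidden value $x$. Draw $\theta$ uniformly from $[0,1]$, and label $x$ as $A$ exactly when $g(x)>\theta$. This labeling has expected error $R_m$. The band $\{|g-\theta|\le\beta/4\}$ has expected mass at most $\beta/2$. Fix a $\theta$ for which the error and the mass sum to at most $R_m+\beta/2$.

Outside the band, the labeling is $jm$-separable with $j=\lceil12/\beta^2\rceil$. To see this, run the Bayes rule $j$ times and apply Chebyshev's inequality. Since $L/m$ is nonincreasing in $m$, we have $L(n,jm,d)\le jL(n,m,d)$. Theorem 2 therefore reproduces the labeling outside the band, with error at most $\beta/2$, using the stated number of votes. □

As $m\to\infty$, $R_m$ tends to the noiseless Bayes risk. Voting can thus approach the intrinsic error in every dimension, with no condition on the shape of the hidden distributions.

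We now show that the exponent $L$ is optimal.

**Theorem 4** *Whenever $L(n,m,d)$ exceeds an absolute constant, there is a two-class problem on at most $n$ equally likely points of $\mathbb R^d$ with the following properties.*

1. *A classifier of the average of $m$ samples errs with probability at most $0.001$ at every point.*
2. *For every classifier, every quota vote on at most $e^{c_0L}$ samples has error at least $0.48$.*
3. *Even if each sample has its own classifier, every such vote has error at least $1/30$.*

**Proof:** Describe a classifier by its probability $h(y)$ of answering $A$, and put $u(x)=\mathbb E\,h(x+Z)$. We may work in any dimension $d'\le d$, since further coordinates only supply randomness.

Suppose we have $N$ points, a degree $k$ and a number $\eta$ such that

$$\binom{k+d'}{d'}\le\frac N{10^5},\qquad\text{and every }u\text{ satisfies}\quad\min_{\deg p\le k}\ \frac1N\sum_i|u(x_i)-p(x_i)|\le\eta.\tag{9}$$

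We show that some labeling then has properties 2 and 3 for all $V\le1/(100\eta)$.

By Sauer's lemma, the sets $\{p\ge0\}$ induce at most $(10^5e)^{N/10^5}<e^{0.0002N}$ labelings. By Hoeffding's inequality, some labeling differs from each of these on at least 49% of the points. Fix such a labeling.

Constant votes are covered by constant $p$. A vote with quota $1\le Q\le V$ answers $A$ with probability $\Psi(u(x))$, where $\Psi$ is a $V$-Lipschitz distribution function. Replacing $u$ by $p$ changes the error by at most $V\eta\le0.01$. The function $\Psi(p)$ is an average of indicators $\mathbf 1\{p\ge\theta\}$, each of which has error at least $0.49$. This gives property 2.

For property 3, let $S$ count the votes for $A$, and let $p$ be the sum of the $V$ approximating polynomials. Then $|\mathbb E_xS-p(x)|\le1/4$ on at least 96% of the points. Feige's inequality [4] gives $\Pr(S<\mathbb ES+1/4)\ge1/13$ for any sum $S$ of independent nonnegative variables with means at most $1$. Apply it to $S$ and to $V-S$. At each of these points, the vote agrees with $\mathbf 1\{p\ge Q-1/2\}$ with probability at least $1/13$. Its error is therefore at least $0.45/13>1/30$.

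It remains to construct the points. The Hermite expansion of $h$ gives $u(x)=\sum_\nu h_\nu x^\nu/\sqrt{\nu!}$ with $\sum h_\nu^2\le1$. If $eR^2/k\le1/2$, truncation at degree $k$ has error at most

$$\Big(\sum_{j>k}R^{2j}/j!\Big)^{1/2}\le(eR^2/k)^{k/2}\qquad(|x|\le R).\tag{10}$$

Also, points at mutual distance at least $\Delta=\sqrt{4000d'/m}$ have property 1, by the nearest-neighbor rule and Markov's inequality. Fix a small constant $\kappa>0$, and put $m_0=1/\kappa$.

**Case 1 – $m_0\le m\le n$.**

Take $d'=\min\{d,\lfloor\log n/\log m\rfloor\}$, $k=\lceil\kappa md'\rceil$ and $R^2=k/6$. By comparing volumes, the ball of radius $R$ contains $N=\lceil(R/\Delta)^{d'}\rceil$ points at mutual distance at least $\Delta$. We have

$$\big(m\sqrt{\kappa/24000}\big)^{d'}\le N\le m^{d'}\le n,\qquad\binom{k+d'}{d'}\le(9\kappa m)^{d'}.$$

For small enough $\kappa$, (9) holds with $\eta=2^{-k/2}$. Since $k\ge\kappa L/2$, this case is complete.

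**Case 2 – $m\ge m_0$ and $m>n$.**

Take $d'=1$ and $n_0=\max\{m_0,4\cdot10^5\}$.

If $n\ge n_0$, place $n$ points at spacing $\Delta$, and take $k=\lfloor n/10^5\rfloor-1$ and $R=n\Delta$. Then $eR^2/k\le C_3n/m$, where we may assume $C_3\ge1$. For $m\ge eC_3^2n$, (10) gives (9) with $\eta=(em/n)^{-k/4}$, as required. For smaller $m$ we have $L=O(n)$, and we use Case 1 with $n$ in place of $m$.

If $n<n_0$, use one point of each class, at distance $\Delta$. Every procedure with at most $m/10^6$ samples has error at least $0.48$. This suffices because $L\le n_0\log(em)$.

**Case 3 – $m<m_0$.**

Here $L=O(\min\{d,\log n\})$. Fix a small constant $0<\epsilon<0.01$. Random sign vectors give $N$ unit vectors $v_i$ in dimension $d'=\lceil5\epsilon^{-2}\log N\rceil$, with $|\langle v_i,v_j\rangle|\le\epsilon$ for $i\ne j$. Take the largest $N\le n$ with $d'\le d$, so that $\log N=\Omega(L)$. Put $x_i=av_i$, where $a^2=1.2\log N$.

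Average two samples, and choose the $v_j$ with the largest inner product. With probability at least $1-N^{-0.1}$, the noise contributes at most $\sqrt{1.1\log N}$ to every inner product. The correct inner product has mean $a$ and variance $1/2$. Since $(1-\epsilon)\sqrt{1.2}>\sqrt{1.1}$, property 1 holds for large $N$.

We have $u(x_i)=\mathbb E\,h(Z)F(\langle v_i,Z\rangle)$, where $F(z)=e^{az-a^2/2}$. Let $f=F\,\mathbf 1\{F\le N\}$. Under the standard normal law $\mathbb EF^{3/2}=N^{0.45}$, so

$$\mathbb E(F-f)\le N^{-0.05},\qquad\mathbb Ef^2\le N^{0.95}.$$

Let $f_l$ be the normalized Hermite coefficients of $f$, and split $f=f_{\le k}+f_{>k}$ at degree $k=\lceil5\epsilon\log N\rceil$. For $i\ne j$,

$$\big|\mathbb E\,f_{>k}(\langle v_i,Z\rangle)f_{>k}(\langle v_j,Z\rangle)\big|\le2^{-k}\sum_l(2\epsilon)^lf_l^2\le2^{-k}e^{2\epsilon a^2}\le N^{-\epsilon}.$$

The middle inequality holds because the sum equals $\mathbb Ef(\zeta)f(\zeta')$ for standard normals with correlation $2\epsilon$, and $0\le f\le F$.

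The function $p(x)=\mathbb E\,h(Z)f_{\le k}(\langle x,Z\rangle/a)$ is a polynomial of degree at most $k$. For suitable signs $s_i$,

$$\frac1N\sum_i|u(x_i)-p(x_i)|\le N^{-0.05}+\Big\|\frac1N\sum_is_if_{>k}(\langle v_i,Z\rangle)\Big\|_2\le3N^{-\epsilon/2}.$$

Finally, $\binom{k+d'}{d'}\le N^{O(\epsilon\log(1/\epsilon))}\le\sqrt N$ when $\epsilon$ is small and $N$ is large. Thus (9) holds with $\eta=e^{-\Omega(L)}$. □

## CONCLUSIONS

Under Gaussian noise, a vote on the outputs of one suitably chosen classifier can always approach the accuracy of averaging. Its worst-case cost is $e^{\Theta(L)}$ samples. For arbitrary hidden distributions this is $e^{\Theta(md)}$. For $n$ hidden values and $m\le n$, it never exceeds $n^{O(m/\log m)}$, however many features are measured. We have not tried to optimize the constants.

Zhou and Lopresti distinguished repeated sampling from the combination of several classifiers, and argued that one classifier is enough. Theorems 2 and 4 support this in the worst case: giving each sample its own classifier does not improve the order of the exponent. The classifier in our construction, however, is designed for a least favorable prior rather than the true one.

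The lower bound concerns unweighted votes on class labels. It does not cover weighted votes, real-valued scores, or votes on finer labels that are merged afterwards. The corresponding law for non-Gaussian noise also remains open.
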